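# The complexity of odd β-cycle inequalities for binary polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the odd β-cycle inequalities of Del Pia and Di Gregorio for the multilinear polytope. Del Pia and Walter separate a weaker, *simple* version in polynomial time, while the complexity of the original inequalities has remained open. We show that, already for cubic polynomials, the original inequalities reproduce the $\{0,1/2\}$-closure of every integer program. Their separation problem is NP-complete, and linear relaxations that imply them can require size $2^{\Omega(N/\log N)}$ on $N$ nodes. We then classify the subclasses obtained by prescribing how the edges of the cycle may overlap. Such a subclass is implied by a linear or semidefinite relaxation of polynomial size if and only if the allowed patterns have bounded treewidth. Finally, our relaxation for treewidth two has cubic size for polynomials of any degree, and it implies all flower, running intersection, spanning-tree and simple odd β-cycle inequalities.

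## 1 Introduction

An instance of *binary polynomial optimization* consists of a hypergraph $G=(V,E)$, whose edges have at least two nodes, and a vector $p\in\mathbb R^{V\cup E}$. It asks for

$$\max\Big\{\sum_{v\in V}p_vz_v+\sum_{e\in E}p_e\prod_{v\in e}z_v \;:\; z\in\{0,1\}^V\Big\}.\tag{1}$$

The *rank* of $G$ is the largest size of an edge, and the *degree* of a node is the number of edges containing it. We call $G$ *linear* if any two edges share at most one node. Throughout the paper we write

$$y_v:=1-z_v,\qquad y(S):=\sum_{v\in S}y_v,\qquad \|G\|:=|V|+\sum_{e\in E}|e|.$$

Introducing a variable $z_e$ for each product leads to the *standard relaxation*

$$\mathrm{SR}(G):=\{z\in[0,1]^{V\cup E}: z_v-z_e\ge0,\ \ z_e-1+y(e)\ge0\ \text{ for all } v\in e\in E\}.\tag{2}$$

The convex hull of its binary points is the *multilinear polytope* $\mathrm{ML}(G)$ [DK17], and (1) is a linear program over this polytope.

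Known cutting planes for $\mathrm{ML}(G)$ include the flower [DK18], running intersection [DK21], spanning-tree [DeD26] and odd β-cycle inequalities [DD21]. Flower inequalities are NP-hard to separate when the rank is unbounded [DKS20]. Together with the running intersection inequalities, they are implied by a relaxation whose size is exponential only in the rank [KW24, DK25].

Less is known about odd β-cycle inequalities. They can be separated when $G$ is a cycle hypergraph [DD21]. Del Pia and Walter [DW24] introduced the simple odd β-cycle inequalities and separated those on arbitrary hypergraphs. They also suggested that the extra strength of the non-simple version might be available at little extra cost. To our knowledge, it has been open for every fixed rank $r\ge3$ whether the non-simple inequalities can be separated efficiently or are implied by a compact relaxation.

**Contribution.** We answer both questions and determine which overlap patterns cause the difficulty.

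1. The $\{0,1/2\}$-closure of every integer program is obtained from the odd β-cycle relaxation of a hypergraph of linear size by adding linear constraints and projecting (Theorem 6). The hypergraph is linear, and has rank three and maximum degree three.
2. Separation is NP-complete on such hypergraphs. It remains hard for points that satisfy all simple inequalities, even if only almost maximally violated cuts have to be detected (Theorem 7).
3. On some of these hypergraphs, with $N$ nodes, *every* linear relaxation implying the inequalities has size $2^{\Omega(N/\log N)}$ (Theorem 10). For comparison, $\mathrm{ML}(G)$ itself has a formulation of size $2^N$.
4. The inequalities whose overlap patterns belong to a given class are implied by a polynomial-size linear or semidefinite relaxation if and only if the class has bounded treewidth (Theorem 16).
5. One linear program of size $O(\|G\|^3)$ implies all flower, running intersection, spanning-tree and simple odd β-cycle inequalities, whatever the rank (Theorem 12).

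Results 3 and 4 need no complexity assumption. They do not follow from hardness of separation, as the flower inequalities in result 5 illustrate. Nor do they follow from lower bounds for $\mathrm{ML}(G)$ itself, such as those in [DK24], since they concern relaxations. We derive them by reduction to the matrix rank bounds of [GJW18] and [LRS15].

**Outline.** Section 2 recalls the inequalities. Section 3 provides two building blocks, which are combined in Section 4 to simulate $\{0,1/2\}$-cuts. Sections 5 and 6 give the consequences for separation and for linear formulations. Section 7 presents the compact relaxation, and Section 8 proves the classification. Section 9 discusses what remains open.

## 2 Odd β-cycle inequalities

A *β-cycle* of length $k\ge3$ is a sequence $C=v_1\text{-}e_1\text{-}\cdots\text{-}v_k\text{-}e_k\text{-}v_1$ of distinct nodes and distinct edges in which the edges containing $v_i$ are exactly $e_{i-1}$ and $e_i$. Indices are cyclic. The *support hypergraph* $G(C)$ consists of $e_1,\dots,e_k$ and all their nodes.

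Partition the edges of $C$ into $E^-$ and $E^+$ with $|E^-|$ odd. Let $S_1$ be the set of nodes covered by $E^-$ but not by $E^+$. Let $S_2$ be the set of those $v_i$ not covered by $E^-$. The *odd β-cycle inequality* is

$$\sum_{v\in S_1}z_v-\sum_{e\in E^-}z_e-\sum_{v\in S_2}z_v+\sum_{e\in E^+}z_e\le |S_1|-|\{i:e_i,e_{i+1}\in E^-\}|+\Big\lfloor\frac{|E^-|}2\Big\rfloor.\tag{3}$$

The definition requires that no node lies in three edges of $C$. It also imposes further conditions, listed in [DD21] and [DeD26, Definition 7]. About these we only need that they can be checked in polynomial time and hold automatically when $E^+=\varnothing$. Inequality (3) is valid for $\mathrm{ML}(G(C))$ [DD21].

**Definition 1.** A *blossom cycle* is a β-cycle $C$ of odd length in which no node lies in three edges. Its *boundary* $\partial C$ is the set of nodes lying in exactly one edge of $C$.

For a blossom cycle and $E^+=\varnothing$, inequality (3) says $y(S_1)+\sum_i z_{e_i}\ge (k+1)/2$. Equivalently,

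$$\ell_C(z):=\sum_{i=1}^k\big(2z_{e_i}-1+y(e_i)\big)+y(\partial C)\ \ge\ 1.\tag{4}$$

Note that $\ell_C\ge0$ on $\mathrm{SR}(G)$. If the edges of $C$ are viewed as vertices and its nodes as edges, then (4) becomes an odd-set inequality of matching theory. This explains the name.

**Example 2.** Take the edges $\{v_1,v_2,u\}$, $\{v_2,v_3\}$, $\{v_3,v_4,u\}$, $\{v_4,v_5\}$ and $\{v_5,v_1\}$. Then (4) is equivalent to $\sum_i y_{v_i}+y_u+\sum_i z_{e_i}\ge3$. The corresponding simple inequality has $2y_u$ in place of $y_u$, since it ignores that two nonconsecutive edges share $u$. ⋄

As in [DW24], let $\mathrm{CR}(G)$ be the set of points of $\mathrm{SR}(G)$ that satisfy all simple odd β-cycle inequalities and all flower inequalities with at most two neighbors. We define

$$\mathrm{OR}(G):=\{z\in\mathrm{CR}(G): z\text{ satisfies all odd β-cycle inequalities}\}.$$

A simple inequality has the form $\ell_{(C,\sigma)}(z)\ge1$ for an odd signed closed walk $(C,\sigma)$. By [DW24, Sections 2 and 3], $\ell_{(C,\sigma)}$ is a sum of slacks of standard and flower inequalities, and it has even coefficients and an odd constant term.

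Finally, let $P=\{x\in\mathbb R^n:Ax\le b\}$, where $A\in\mathbb Z^{m\times n}$ has rows $A_i$ and $b\in\mathbb Z^m$. We call $I\subseteq[m]:=\{1,\dots,m\}$ an *odd row set* if $\sum_{i\in I}(b_i-A_ix)$ is odd for every $x\in\mathbb Z^n$. The associated *$\{0,1/2\}$-cut* [CF96] is $\sum_{i\in I}(b_i-A_ix)\ge1$. Adding all these cuts to $P$ gives the *$\{0,1/2\}$-closure* $P_{1/2}$.

## 3 Building blocks

A *parity system* $\mathcal Q$ is a solvable system of linear equations modulo 2 in binary variables $y_w$, $w\in W$. A *literal* is a function $y_w$ or $1-y_w$. A *parity sum* is a sum of literals, with repetitions allowed, that is odd at every solution of $\mathcal Q$. A set $S\subseteq W$ is *odd* if $y(S)$ is a parity sum.

The first lemma extends a known property of the cycle relaxation of the cut polytope [PT94, Mic21].

**Lemma 3.** *Let $\bar y\in\mathbb R^W_{\ge0}$ satisfy $\bar y(S)\ge1$ for all odd sets $S$. Then there is $\hat y\in[0,1]^W$ with $\hat y\le\bar y$ at which every parity sum is at least 1.*

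*Proof.* Choose $\hat y$ componentwise minimal subject to $0\le\hat y\le\bar y$ and $\hat y(S)\ge1$ for all odd $S$. Every $w$ with $\hat y_w>0$ then lies in an odd set $S_w$ with $\hat y(S_w)=1$. In particular, $\hat y\le1$.

Consider a parity sum. If it contains a literal $1-y_w$ with $\hat y_w=0$, we are done. Otherwise, replace each literal $1-y_w$ by $y(S_w\setminus\{w\})$. This preserves the value at $\hat y$ and the parity at every solution. Deleting pairs of equal literals leaves $y(S)$ for an odd set $S$, and $\hat y(S)\ge1$. ∎

We call $\mathcal Q$ *reduced* if every variable occurs in it and its equations are distinct, have two or three variables, and have right-hand side 1. A reduced system defines a hypergraph $G(\mathcal Q)$ whose node set contains $W$:

- An equation $y_u+y_v\equiv1$ gives the edge $\{u,v\}$.
- An equation $y_u+y_v+y_w\equiv1$ gives three new *inner nodes* $u',v',w'$ and the edges $\{u,v',w'\}$, $\{u',v,w'\}$, $\{u',v',w\}$.

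The second rule is Fisher's triangle gadget [Fis66]. The hypergraph $G=G(\mathcal Q)$ is linear. We work on the face

$$F(G):=\{z\in\mathrm{SR}(G): z_e=0\text{ and }y(e)=1\text{ for all }e\in E\}.$$

Every $y\in\mathbb R^V_{\ge0}$ with $y(e)=1$ for all $e$ determines a point of $F(G)$. The *extension* of a vector $y\in\mathbb R^W$ is obtained by setting all $z_e$ to zero and, in each triangle,

$$y_{u'}:=\tfrac12(1+y_u-y_v-y_w),\tag{5}$$

with symmetric formulas for $v'$ and $w'$. It satisfies $y(e)=1$ for the three edges of the triangle.

**Lemma 4.** *Let $\mathcal Q$ be reduced and let $G=G(\mathcal Q)$.*

*(i) The extension of a solution of $\mathcal Q$ is a binary point of $F(G)$.*

*(ii) If every parity sum is at least 1 at $\hat y\in[0,1]^W$, then the extension $\hat z$ of $\hat y$ lies in $F(G)\cap\mathrm{OR}(G)$ and satisfies all $\{0,1/2\}$-cuts of $\mathrm{SR}(G)$.*

*Proof.* Formula (5) maps $(1,0,0)$ to $(1,0,0)$ and $(1,1,1)$ to $(0,0,0)$. By symmetry this proves (i). We prove (ii) in four steps.

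**Step 1: $\hat z\in F(G)$.** For an equation in two variables, both $y_u+y_v$ and $(1-y_u)+(1-y_v)$ are parity sums. Hence $\hat y_u+\hat y_v=1$. For an equation in three variables, the parity sum $y_u+(1-y_v)+(1-y_w)$ has value $2\hat y_{u'}+1$. Hence $\hat y_{u'}\ge0$.

**Step 2: parity sums with inner nodes.** Let $\mathcal Q'$ be the system $y(e)\equiv1$, $e\in E$, which is solvable by (i). We claim that all its parity sums are at least 1 at $\hat z$.

Complementing the three inner nodes of a triangle preserves $\mathcal Q'$. A parity sum therefore has an even number of literals on these nodes, and we group them into pairs. A pair on a single node either adds up to 1, and we are done, or is twice a literal and can be deleted. For a pair on two nodes, say $v'$ and $w'$, we use one of the relations

$$y_{v'}+y_{w'}\ge 1-y_u,\qquad (1-y_{v'})+(1-y_{w'})\ge1-y_u,\qquad y_{v'}+(1-y_{w'})\ge y_u .$$

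They hold on $F(G)$, and in each of them the two sides have equal parity at all solutions of $\mathcal Q'$. Replacing left-hand sides by right-hand sides leaves a sum of literals on $W$. By (i) it is a parity sum of $\mathcal Q$, which proves the claim.

**Step 3: $\{0,1/2\}$-cuts and $\mathrm{CR}(G)$.** Let $L$ be a sum of slacks of the inequalities in (2), including the bounds and with repetitions allowed, that is odd at all integer points. We show $L(\hat z)\ge1$.

This is clear if $L$ contains a slack $1-z_e$. Otherwise, delete all slacks $z_e$ and $z_e-1+y(e)$, and set the edge variables to zero in the others. The result is a sum of literals with the same value at $\hat z$. At solutions of $\mathcal Q'$ with all $z_e=0$ the deleted slacks are even, so the result is a parity sum of $\mathcal Q'$. Step 2 gives $L(\hat z)\ge1$.

In particular, $\hat z$ satisfies all $\{0,1/2\}$-cuts. Since $G$ is linear, the slack of a flower inequality with center $f$ and neighbors $e_i$ equals
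$$(z_f-1+y(f))+\sum_i(z_{u_i}-z_{e_i}),\qquad\text{where } f\cap e_i=\{u_i\}.$$
Thus $\hat z$ satisfies the flower inequalities, and each $\ell_{(C,\sigma)}$ is a sum $L$ as above. Hence $\hat z\in\mathrm{CR}(G)$.

**Step 4: inequalities (3).** Let $C$ be a β-cycle in which no node lies in three edges. Form a graph $K$ with a vertex for each edge of $C$ and an edge for each node of $G(C)$. A node lying in only one edge of $C$ becomes a pendant edge that ends in a new leaf.

We claim that $\hat y(E(K[U]))\le(|U|-1)/2$ for every vertex set $U$ of odd size. If $U$ contains no leaf, apply Step 3 to $\sum_{e\in U}(2z_e-1+y(e))+y(\delta_K(U))$. This gives $\hat y(\delta_K(U))\ge1$, and the claim follows from $2\hat y(E(K[U]))+\hat y(\delta_K(U))=|U|$.

Now let $U$ contain a leaf $a$ with neighbor $a'$. If $a'\notin U$, sum the degree constraints over $U\setminus\{a\}$. If $a'\in U$, the edges at $a'$ contribute at most 1, and we use induction on $U\setminus\{a,a'\}$.

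By Edmonds' description of the matching polytope [Edm65], $\hat y$ restricted to $K$ is a convex combination of matchings. Since $\hat y(e)=1$, each of them covers every vertex that is an edge of $C$. Each therefore defines a binary point of $\mathrm{ML}(G(C))$ with all edge variables zero. So the restriction of $\hat z$ lies in $\mathrm{ML}(G(C))$ and satisfies (3). ∎

## 4 Simulating $\{0,1/2\}$-cuts

Fix $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$, where we may assume $m\ge2$. Let $\nu$ be the number of odd entries of $A$. An odd row set need not have any cyclic structure, and it may use a variable many times. We remove these two obstacles separately.

**Limiting occurrences.** The system $\mathcal Q_0$ has a *terminal* $t_i$ for each row and a *copy* $c_{ij}$ for each odd entry $A_{ij}$. Its equations are

$$y_{t_i}+\sum_{j:\,A_{ij}\text{ odd}}y_{c_{ij}}\equiv b_i\quad(i\in[m]),\qquad\qquad y_{c_{ij}}+y_{c_{i'j}}\equiv0 ,$$

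with one equation of the second kind for any two consecutive odd entries $A_{ij},A_{i'j}$ of a column. We number all these equations as $y(Q_h)\equiv\rho_h$, $h\in[M]$.

**Arranging the equations in a ring.** For each $h\in[M]$ we introduce *ring variables* $p_h,q_h$, with $p_{M+1}:=p_1$, and the following equations.

- The *bypass* is $y_{p_h}+y_{q_h}\equiv1$.
- The *connector* is $y_{q_h}+y_{p_{h+1}}\equiv1$.
- For the *detour*, write $Q_h=\{a_1,\dots,a_l\}$ and choose $d\in\{l,l+1\}$ with $d+1\equiv\rho_h$. Let $r_0:=p_h$ and $r_d:=q_h$, and let $r_1,\dots,r_{d-1}$ be new ring variables. The detour consists of $y_{r_{j-1}}+y_{a_j}+y_{r_j}\equiv1$ for $j\in[l]$ and, if $d=l+1$, also of $y_{r_l}+y_{r_{l+1}}\equiv1$.

The bypasses, connectors and detours form a reduced system $\mathcal Q$, and we set $G_{A,b}:=G(\mathcal Q)$. Every variable occurs in at most three equations of $\mathcal Q$. Hence $G_{A,b}$ is a linear hypergraph of rank three and maximum degree three. It has $\Theta(m+\nu)$ nodes and edges and can be built in polynomial time.

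**Lemma 5.** *(i) The restrictions of the solutions of $\mathcal Q$ to the terminals and copies are exactly the solutions of $\mathcal Q_0$. Their restrictions to the terminals are exactly the vectors $(b-A\xi)\bmod 2$ with $\xi\in\mathbb Z^n$.*

*(ii) For every odd row set $I$, the hypergraph $G_{A,b}$ has a blossom cycle $C$ with $\partial C=\{t_i:i\in I\}$. In particular, $\ell_C(z)=\sum_{i\in I}y_{t_i}$ on $F(G_{A,b})$.*

*Proof.* (i) The sum of the $h$-th detour and the $h$-th bypass is $y(Q_h)\equiv d+1\equiv\rho_h$. Conversely, given a solution of $\mathcal Q_0$, set $y_{p_h}=0$ and $y_{q_h}=1$ for all $h$. The first $d-1$ equations of each detour determine its new variables, and the last one then holds as well. The second statement follows because $\mathcal Q_0$ forces all copies in column $j$ to take a common value $\xi_j$.

(ii) We first select equations of $\mathcal Q_0$. Select the row equations with $i\in I$. Each column has an even number of odd entries in the rows of $I$, say in rows $i_1<\dots<i_{2s}$. In this column select the copy equations between $i_1$ and $i_2$, between $i_3$ and $i_4$, and so on.

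Every copy occurs in zero or two selected equations. The terminal $t_i$ occurs in one if $i\in I$, and in none otherwise. The selected right-hand sides have odd sum.

Now go around the ring. From $p_h$ to $q_h$, take the detour if equation $h$ is selected and the bypass otherwise. Then take the connector. A detour equation with $(u,v,w)=(r_{j-1},a_j,r_j)$ is traversed as

$$u\ \text{-}\ \{u,v',w'\}\ \text{-}\ w'\ \text{-}\ \{u',v,w'\}\ \text{-}\ u'\ \text{-}\ \{u',v',w\}\ \text{-}\ w .$$

Stage $h$ uses $d+1\equiv\rho_h$ equations if $h$ is selected, and two otherwise. Each equation contributes one or three edges, so the total number of edges is odd. Every ring variable, inner node and copy lies in zero or two of the traversed edges. The terminals that occur are the $t_i$ with $i\in I$, each in one edge. Hence the traversal is a blossom cycle with the stated boundary. The formula for $\ell_C$ follows from (4). ∎

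For $G=G_{A,b}$ and $R\subseteq\mathbb R^{V\cup E}$ we define

$$P(R):=\{x\in\mathbb R^n:\text{ some } z\in R\cap F(G)\text{ satisfies } A_ix+y_{t_i}\le b_i\text{ for all }i\in[m]\}.$$

**Theorem 6.** *For $G=G_{A,b}$ we have $P(\mathrm{OR}(G))=P_{1/2}$. Moreover, every convex set $R\supseteq\mathrm{ML}(G)$ on which all inequalities (4) are valid satisfies*

$$\operatorname{conv}(P\cap\mathbb Z^n)\ \subseteq\ P(R)\ \subseteq\ P_{1/2}.$$

*Proof.* Let $x\in P\cap\mathbb Z^n$. By Lemmas 5(i) and 4(i), some binary point of $F(G)$ has $y_{t_i}=(b_i-A_ix)\bmod2$ for all $i$. This value is at most $b_i-A_ix$, so $x\in P(R)$. The first inclusion follows because $P(R)$ is convex.

Let $x\in P(R)$, with corresponding point $z$. Then $x\in P$, since $y\ge0$. For an odd row set $I$, Lemma 5(ii) gives $\sum_{i\in I}(b_i-A_ix)\ge\ell_C(z)\ge1$. This proves the second inclusion, in particular for $R=\mathrm{OR}(G)$.

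Finally, let $x\in P_{1/2}$. Put $\bar y_{t_i}:=b_i-A_ix$, and put $\bar y_w:=1$ for all other variables of $\mathcal Q$. By Lemma 5(i), an odd set consisting only of terminals corresponds to an odd row set. Hence $\bar y(S)\ge1$ for all odd sets $S$. Lemmas 3 and 4(ii) yield $\hat z\in F(G)\cap\mathrm{OR}(G)$ with $\hat y_{t_i}\le b_i-A_ix$ for all $i$. Thus $x\in P(\mathrm{OR}(G))$. ∎

## 5 Separation

Caprara and Fischetti [CF96] derived the hardness of separating general $\{0,1/2\}$-cuts from the decoding of linear codes. Lemma 5 lets us reach the same problem with a single β-cycle. Recall that $\ell_C\ge0$ on $\mathrm{SR}(G)$, so (4) can be violated there by at most 1.

**Theorem 7.** *Consider linear hypergraphs $G$ of rank three and maximum degree three. Deciding whether a rational point $\hat z\in\mathrm{SR}(G)$ violates an odd β-cycle inequality is NP-complete. Moreover, fix $\delta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes the following cases, even for $\hat z\in\mathrm{CR}(G)$:*

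*(a) $\ell_C(\hat z)\le\delta$ for some blossom cycle $C$;*

*(b) $\hat z$ lies in $\mathrm{OR}(G)$ and satisfies all $\{0,1/2\}$-cuts of $\mathrm{SR}(G)$.*

*Proof.* A cycle and a partition of its edges certify a violation, so the problem is in NP.

Fix an integer $\gamma\ge2/\delta$. We use the inapproximability of the nearest codeword problem [ABSS97] in its parity-check form. Given a matrix $B$ and a vector $u\ne0$ over $\mathbb F_2$, and an integer $\kappa\ge1$, it is NP-hard to distinguish two cases. In a *yes-instance*, $u$ is a sum of at most $\kappa$ columns of $B$. In a *no-instance*, it is not a sum of at most $\gamma\kappa$ columns.

Let the rows of $A$ be $u$ and the nonzero columns of $B$. Append one binary column that makes all row sums even. Let $b_i=1$ for the row $u$ and $b_i=0$ otherwise. An odd row set then consists precisely of $u$ and a set of columns of $B$ with sum $u$.

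Let $G=G_{A,b}$ and $\varepsilon:=1/(\gamma\kappa+2)$. Give the terminals the value $\varepsilon$ and all other variables of $\mathcal Q$ the value $1/2$. Let $\hat z$ be the extension of this vector. Every equation of $\mathcal Q$ contains exactly two ring variables, so (5) is nonnegative and $\hat z\in F(G)$.

In a yes-instance, Lemma 5(ii) gives a blossom cycle with $\ell_C(\hat z)\le(\kappa+1)\varepsilon\le\delta$. So (a) holds.

In a no-instance, suppose that some parity sum of $\mathcal Q$ has value less than 1. It has at most one literal that is not on a terminal. Complementing all ring variables preserves $\mathcal Q$, so the number of ring literals is even, and hence zero. We thus have a parity sum of $\mathcal Q_0$. Complementing all copies preserves $\mathcal Q_0$, because the row sums are even. Hence there is no literal on a copy either.

A literal $1-y_{t_i}$ has value $1-\varepsilon$ and every literal has value at least $\varepsilon$, so such a literal would have to be the only one. This is impossible, since row $i$ has an odd entry and $y_{t_i}$ is therefore not constant on the solutions. Deleting pairs of equal literals now leaves an odd row set $I$ with $\varepsilon|I|<1$. But every odd row set has at least $\gamma\kappa+2$ elements, a contradiction. Lemma 4(ii) gives (b).

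Finally, membership in $\mathrm{CR}(G)$ can be tested in polynomial time [DW24]. If $\hat z\notin\mathrm{CR}(G)$, then (b) fails and we have a yes-instance. An algorithm for points of $\mathrm{CR}(G)$ would therefore decide all instances. ∎

By the equivalence of optimization and separation [GLS88], linear optimization over $\mathrm{OR}(G)$ is NP-hard for rank three. The same holds for the $\{0,1/2\}$-closure of $\mathrm{SR}(G)$. Rank three is best possible in Theorem 7, since all odd β-cycle inequalities of a graph are simple.

## 6 Size of formulations

A *linear formulation of size $s$* represents a set $R$ as an affine image of $\mathbb R^s_{\ge0}\cap\mathcal L$, where $\mathcal L$ is an affine subspace. A *semidefinite formulation of size $s$* uses the cone of positive semidefinite $s\times s$ matrices instead. We need two known results.

**Proposition 8** ([Yan91, GPT13, FMPTW15]). *Let $R$ have a linear (semidefinite) formulation of size $s$. If the affine functions $f_i$ are nonnegative on $R$ and $z^j\in R$, then the matrix $(f_i(z^j))_{i,j}$ has nonnegative (positive semidefinite) rank at most $s+1$.*

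**Proposition 9** ([GJW18, Corollary 4]). *There are fixed finite sets $X,Y$, a function $g:X\times Y\to\{0,1\}$, and infinitely many connected bounded-degree graphs $H$ with labels $c\in\{0,1\}^{V(H)}$ of odd sum such that the following holds. If $H$ has $n$ edges, then the matrix with entries*

$$\Big|\Big\{v\in V(H):\sum_{a\in\delta(v)}g(\alpha_a,\eta_a)\not\equiv c_v\Big\}\Big|-1\qquad(\alpha\in X^{E(H)},\ \eta\in Y^{E(H)})$$

*has nonnegative rank $2^{\Omega(n/\log n)}$.*

**Theorem 10.** *For infinitely many $N$ there is a linear hypergraph $G$ with $N$ nodes, rank three and maximum degree three with the following property. If $R\supseteq\mathrm{ML}(G)$ satisfies all odd β-cycle inequalities, then every linear formulation of $R$ has size $2^{\Omega(N/\log N)}$.*

*Proof.* Take $H$ from Proposition 9. Let $A$ have a column for each $(a,\lambda)\in E(H)\times X$, and a row for each $(v,\theta)$ with $v\in V(H)$ and $\theta\in X^{\delta(v)}$. This row has ones in the columns $(a,\theta_a)$, $a\in\delta(v)$, zeros elsewhere, and right-hand side $c_v$. Then $G=G_{A,b}$ has $N=\Theta(n)$ nodes.

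For each $\alpha$, the rows $(v,\alpha|_{\delta(v)})$, $v\in V(H)$, cover every column zero or two times. They therefore form an odd row set. Let $C_\alpha$ be its blossom cycle from Lemma 5(ii).

For each $\eta$, put $\xi_{a,\lambda}:=g(\lambda,\eta_a)$. Let $z^\eta\in F(G)$ be a binary point whose terminal values $y_{t_i}$ are given by $(b-A\xi)\bmod2$. Then $\ell_{C_\alpha}(z^\eta)-1$ is the $(\alpha,\eta)$ entry of the matrix in Proposition 9. Proposition 8 completes the proof. ∎

Theorem 6 also transfers semidefinite lower bounds. The degree and nonnegativity constraints for perfect matchings in $K_n$ have $m+\nu=O(n^2)$, and their $\{0,1/2\}$-closure is the perfect matching polytope. A recent preprint [OAI26] states that semidefinite formulations of this polytope have size $2^{\Omega(n)}$. Granting that result, Theorem 10 holds for semidefinite formulations with the bound $2^{\Omega(\sqrt N)}$. None of our theorems depends on it.

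## 7 A compact relaxation

If a monomial is zero, then one of its nodes witnesses this. We treat the choice of a witness as a variable and apply the Sherali–Adams construction [SA90].

A node $v$ has a *state* $\omega_v\in\{0,1\}$, and an edge $e$ has a state $\omega_e\in e\cup\{*\}$. An assignment of states to $B\subseteq V\cup E$ is *consistent* if, for all $v,e\in B$ with $v\in e$,

$$\omega_e=v\ \Rightarrow\ \omega_v=0,\qquad\qquad \omega_e=*\ \Rightarrow\ \omega_v=1 .$$

For each $B$ with $|B|\le t+1$, consider a probability distribution $\mu_B$ on the consistent assignments to $B$. We require that $\mu_B$ is the marginal of $\mu_{B'}$ whenever $B\subseteq B'$. The *witness relaxation* $\mathrm{WR}_t(G)$ consists of all vectors

$$z_v=\Pr[\omega_v=1],\qquad z_e=\Pr[\omega_e=*]$$

obtained from such families. For fixed $t$, this is an explicit linear formulation of size $O(\|G\|^{t+1})$. It contains $\mathrm{ML}(G)$, since at a binary point we can pick a zero node in every edge that has one.

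An *unfolding* of $G$ is a hypergraph $G'$ with a map $\psi$ that sends its nodes to nodes of $G$ and its edges to edges of $G$, and maps the nodes of each edge $e'$ bijectively onto $\psi(e')$. The *incidence graph* of $G'$ is the bipartite graph joining each edge to its nodes.

Compact formulations for a single hypergraph of bounded incidence treewidth are known [CDD23]. The next lemma treats all such unfoldings at once, using the standard gluing argument of [WJ04, BM18].

**Lemma 11.** *Let $(G',\psi)$ be an unfolding of $G$ whose incidence graph has treewidth at most $t$. Then $z\circ\psi\in\mathrm{ML}(G')$ for every $z\in\mathrm{WR}_t(G)$.*

*Proof.* Fix a tree decomposition of width at most $t$. For a bag $B'$, sample from $\mu_{\psi(B')}$ and give each element of $B'$ the state of its image. Here a witness in $\psi(e')$ is replaced by its preimage in $e'$.

The resulting distributions agree on intersections of bags. Sampling bag by bag along the tree therefore gives a joint distribution with these marginals. Every pair $v'\in e'$ lies in a common bag and is consistent there. Hence, in every outcome, $\omega_{e'}=*$ if and only if all nodes of $e'$ have state 1. So $z\circ\psi$ is the expectation of a random binary point of $\mathrm{ML}(G')$. ∎

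**Theorem 12.** *For every hypergraph $G$, the relaxation $\mathrm{WR}_2(G)$ is contained in $\mathrm{CR}(G)$ and satisfies all flower, running intersection and spanning-tree inequalities.*

*Proof.* Lemma 11, applied to single edges, gives $\mathrm{WR}_2(G)\subseteq\mathrm{SR}(G)$.

Let $f,e_1,\dots,e_m$ be edges and let $J\subseteq[m]$. For each $i\in J$, let $\pi(i)<i$ and $u_i\in e_i\cap e_{\pi(i)}$. Consider

$$1-z_f\ \le\ y\Big(f\setminus\bigcup_i e_i\Big)+\sum_{i\notin J}(1-z_{e_i})+\sum_{i\in J}(z_{u_i}-z_{e_i}).\tag{6}$$

Every running intersection inequality has this form. Flower inequalities have $J=\varnothing$, and spanning-tree inequalities have $J=\{2,\dots,m\}$; see [DeD26, Definitions 4, 6 and 8]. Inequality (6) is valid for any multilinear polytope. Indeed, at a binary point all terms on the right are nonnegative integers. If they all vanish, then $z_{e_i}=1$ for all $i$ by induction, and so $z_f=1$.

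Take disjoint copies $e_i'$ of the edges $e_i$. For $i\in J$, identify the copies of $u_i$ in $e_i'$ and $e'_{\pi(i)}$. Each edge meets the earlier ones in at most one node, so the incidence graph is a forest. Now add an edge $f'$ with one copy of each $v\in f$, taken from some $e_i'$ if possible and new otherwise. This unfolding has incidence treewidth at most two. Inequality (6) is valid for it, so by Lemma 11 it holds on $\mathrm{WR}_2(G)$.

Next, let $(C,\sigma)$ be an odd signed closed walk with edges $e_1,\dots,e_k$ in the sense of [DW24]. By definition, $e_{i-1}\cap e_i\cap e_{i+1}=\varnothing$. Take disjoint copies $e'_i$. For each $v\in e_i\cap e_{i+1}$, identify its copies in $e'_i$ and $e'_{i+1}$. The incidence graph arises from a cycle by replacing edges with parallel paths and adding leaves, so it has treewidth two.

The $i$-th term of $\ell_{(C,\sigma)}$ is determined by the signs, the nodes $v_i,v_{i+1}$, the edges $e_{i-1},e_i,e_{i+1}$, and the intersections $e_i\cap e_{i\pm1}$. The unfolding preserves these data. Thus $\ell_{(C,\sigma)}(z)=\ell_{(C',\sigma)}(z\circ\psi)$ for the unfolded walk $C'$. By Lemma 11 and the validity of simple inequalities, this value is at least 1 on $\mathrm{WR}_2(G)$. ∎

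## 8 Overlap patterns

Theorems 10 and 12 show that overlaps between nonconsecutive edges can raise the required size from cubic to nearly exponential. We now determine which overlaps can be afforded.

**Definition 13.** A *chord diagram* $D$ is a cubic multigraph consisting of a cycle, whose edges are called *arcs*, and a perfect matching, whose edges are called *chords*. A β-cycle with edges $e_1,\dots,e_k$ has *type $D$* if the vertices of $D$, read along the cycle from some starting point, can be given nondecreasing labels in $[k]$ with the following property: whenever nonconsecutive edges $e_i,e_j$ intersect, some chord has labels $i$ and $j$.

Every β-cycle has some type. A cycle without such intersections has every type, and its inequalities (3) are simple [DW24, Section 6].

For a cubic graph $H$, let $\hat H$ be obtained by replacing every vertex with a triangle and then subdividing every edge once. In the next lemma we view $\ell_C$ as a function of the binary node variables by substituting $z_e=\prod_{v\in e}z_v$. The proof embeds parity equations into a matching problem along paths of controlled parity, an idea used in [AR22]. It then uses the linear functional of [Gri01, Sch08].

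**Lemma 14.** *Let $H$ be a connected cubic graph of treewidth $q\ge12$, and let $D$ be a chord diagram with $\hat H$ as a minor. Then there is a blossom cycle $C$ of type $D$, with edges of size at most three, such that for no $\varepsilon>0$ is $\ell_C-\varepsilon$ a sum of squares of polynomials of degree at most $q/12$ on the binary cube.*

*Proof.* **Step 1: the cycle.** Since $\hat H$ has maximum degree three, $D$ contains a subdivision $J$ of it. The graph $J$ has three *corners* and three paths called *sides* for each vertex of $H$, and one path called a *link* for each edge of $H$. Every side and link has at least two edges, and hence contains an arc.

Delete all chords outside $J$. The arcs outside $J$ form *idle paths*, whose ends lie in $J$ and whose interior vertices do not. By subdividing arcs, give one link an even number of edges, and give every other link, side and idle path an odd number. Call the resulting graph $K$.

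The number $3|V(H)|$ of corners is even, and exactly one path has an odd number of interior vertices. So $|V(K)|$ is odd. Take $E(K)$ as nodes and the stars $\delta_K(p)$, $p\in V(K)$, as edges. The subdivided cycle of $D$ gives a blossom cycle $C$ of type $D$ with $\partial C=\varnothing$. In (4), the term belonging to $p$ vanishes at every binary point with $y(\delta_K(p))=1$.

**Step 2: a substitution.** We express $y$ in new binary variables $\tau_a$, $a\in E(H)$. Along each path the values of $y$ alternate, so it suffices to give the first one.

- An idle path starts, and hence ends, with 0.
- The link of $a$ starts with $\tau_a$. It also ends with $\tau_a$, except that the even link ends with $1-\tau_a$, say at the triangle of $h_0\in V(H)$.
- If the links enter the three corners of a triangle with values $\lambda_1,\lambda_2,\lambda_3$, then the side between corners $i$ and $j$ starts and ends with $(1-\lambda_i)(1-\lambda_j)$.

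These are binary-valued polynomials of degree at most two. Every vertex $p$ other than a corner satisfies $y(\delta_K(p))=1$. The corners of a triangle satisfy it whenever $\lambda_1+\lambda_2+\lambda_3$ is odd.

Put $c_{h_0}:=0$ and $c_h:=1$ for $h\ne h_0$. After the substitution we have $\ell_C=\sum_{h\in V(H)}\varphi_h$. Here $\varphi_h$ depends only on the $\tau_a$ with $a\in\delta_H(h)$, and it vanishes when their sum is congruent to $c_h$.

**Step 3: a linear functional.** By [ST93], $H$ has a family of nonempty connected vertex sets such that any two members intersect or are joined by an edge, and no $q$ vertices meet all members. So for each $T\subseteq E(H)$ with $|T|\le q/2$, some member avoids all ends of the edges in $T$.

Suppose that $T$ is a cut, possibly empty. Then all members avoiding its ends lie on the same side of it. Let $X(T)$ be the other side. For cuts $T,T'$ with $|T\cup T'|\le q/2$, a member avoiding the ends of $T\cup T'$ is disjoint from $X(T)$, $X(T')$ and $X(T\triangle T')$. Therefore

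$$X(T\triangle T')=X(T)\triangle X(T').\tag{7}$$

Let $\chi_T:=\prod_{a\in T}(1-2\tau_a)$. Define a linear functional $\Lambda$ on the multilinear polynomials of degree at most $q/2$ by

$$\Lambda(\chi_T):=\begin{cases}(-1)^{c(X(T))}&\text{if $T$ is a cut,}\\0&\text{otherwise.}\end{cases}$$

Then $\Lambda(1)=1$.

Let $g=\sum_{|T|\le q/6}g_T\chi_T$. Call two sets of size at most $q/6$ equivalent if their symmetric difference is a cut, and fix a representative $T_0$ in each class. For $T,T'$ in that class, (7) gives $\Lambda(\chi_T\chi_{T'})=\Lambda(\chi_{T\triangle T_0})\Lambda(\chi_{T'\triangle T_0})$. Pairs from different classes contribute zero. Hence

$$\Lambda(g^2)=\sum_{T_0}\Big(\sum_{T\sim T_0}g_T\,\Lambda(\chi_{T\triangle T_0})\Big)^2\ \ge\ 0 .$$

Next, let $s_h:=(-1)^{c_h}\chi_{\delta_H(h)}$. Since $\varphi_h$ vanishes where $s_h=1$, we have $s_h\varphi_h=-\varphi_h$. On the other hand, $\Lambda(s_h\chi_T)=\Lambda(\chi_T)$ for all $T\subseteq\delta_H(h)$. If $T$ is a cut, this follows from (7) and $X(\delta_H(h))=\{h\}$. Otherwise both sides are zero. Thus $\Lambda(\varphi_h)=-\Lambda(\varphi_h)$, and $\Lambda(\ell_C)=0$.

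A representation of $\ell_C-\varepsilon$ as in the statement would become a sum of squares of polynomials of degree at most $q/6$ in $\tau$. Applying $\Lambda$ would give $-\varepsilon\ge0$, a contradiction. ∎

**Proposition 15** (implied by [LRS15, Theorem 1.8]). *Let $f:\{0,1\}^m\to\mathbb R_{\ge0}$ be a fixed function that is not a sum of squares of polynomials of degree at most $d$. Consider the matrix $(f(x_S))$, with rows indexed by the $m$-subsets $S\subseteq[n]$ and columns by $x\in\{0,1\}^n$. As $n\to\infty$, its positive semidefinite rank is $\Omega\big((n/\log n)^{(d-1)/2}\big)$.*

Let $G_n$ be the hypergraph on $[n]$ whose edges are all sets of size two or three. The following classification has the same form as Grohe's treewidth dichotomy for homomorphism problems [Gro07], but it is unconditional.

**Theorem 16.** *For every set $\mathcal D$ of chord diagrams, the following are equivalent.*

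*(i) The diagrams in $\mathcal D$ have bounded treewidth.*

*(ii) For every hypergraph $G$, some set $R\supseteq\mathrm{ML}(G)$ with a linear formulation of size polynomial in $\|G\|$ satisfies all odd β-cycle inequalities whose cycle has a type in $\mathcal D$.*

*(iii) There are $\varepsilon\in(0,1]$ and sets $R_n\supseteq\mathrm{ML}(G_n)$ with semidefinite formulations of size polynomial in $n$ such that $\ell_C\ge\varepsilon$ on $R_n$ for all blossom cycles $C$ with a type in $\mathcal D$.*

*If $\mathcal D$ consists of all diagrams of treewidth at most $t$, or of all diagrams with at most $t$ chords, then the least possible degree of the polynomials in (ii) and (iii) is $\Theta(t)$ as $t\to\infty$.*

*Proof.* **(i) implies (ii).** Let $t\ge2$ bound the treewidth, and let $C$ be the cycle of an inequality (3) with type $D\in\mathcal D$. The intersection graph of the edges of $C$ is a minor of a subdivision of $D$. Since no node lies in three edges of $C$, the incidence graph of $G(C)$ arises from it by replacing edges with parallel paths and adding leaves. None of these operations raises the treewidth above $t$. By Lemma 11 we can take $R=\mathrm{WR}_t(G)$.

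**(ii) implies (iii).** Take $\varepsilon=1$ and note that $\|G_n\|=O(n^3)$.

**(iii) implies (i).** Suppose that the treewidth is unbounded. There are connected planar cubic graphs $H$ of arbitrarily large treewidth $q$, and for these $\hat H$ is planar. Every graph of sufficiently large treewidth contains a given planar graph as a minor [RS86]. Hence some $D\in\mathcal D$ has $\hat H$ as a minor.

Let $C$ be the cycle from Lemma 14, let $m$ be the number of nodes of $G(C)$, and put $f:=\ell_C-\varepsilon\ge0$. Every $m$-subset $S\subseteq[n]$ carries a copy of $C$ in $G_n$. The slack of its inequality $\ell_C\ge\varepsilon$ at the binary point given by $x$ is $f(x_S)$. By Propositions 8 and 15, the formulation of $R_n$ has size

$$\Omega\big((n/\log n)^{q/24-1/2}\big).\tag{8}$$

Since $q$ is arbitrarily large, this contradicts (iii).

**The exponent.** A diagram with $t$ chords has $2t$ vertices and thus treewidth less than $2t$. So the first part gives the upper bound $O(t)$ for both classes.

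For the lower bound, let $H$ be a cubic expander. Then $q=\Omega(|V(H)|)$, and $\hat H$ has $9|V(H)|$ edges. Represent each vertex of $\hat H$ by an interval of a cycle and each edge by a chord. This gives a diagram with $9|V(H)|$ chords and $\hat H$ as a minor. It belongs to both classes if $|V(H)|\le t/18$. Choosing $|V(H)|=\Theta(t)$ subject to this bound, (8) gives an exponent $\Omega(t)$. ∎

## 9 Discussion and conclusions

The weakening introduced by Del Pia and Walter only changes how overlaps between nonconsecutive edges are counted. Our results show that this change separates a class implied by a linear program of cubic size from one that expresses the $\{0,1/2\}$-cuts of all integer programs.

Some overlaps can be restored cheaply. Diagrams with noncrossing chords are outerplanar, so their inequalities already hold on $\mathrm{WR}_2(G)$. For patterns of unbounded treewidth, by contrast, no polynomial-size semidefinite relaxation recovers even a fixed fraction of the step from $\ell_C\ge0$ to $\ell_C\ge1$. These are worst-case statements, and they leave room for heuristics that strengthen a simple inequality after it has been found.

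We have not excluded a larger class of valid inequalities that is separable in polynomial time without having a small formulation. By Theorem 6, such a class would give every integer program an efficiently solvable relaxation at least as strong as its $\{0,1/2\}$-closure.

Two further questions remain. The first is whether the factor $\log N$ in Theorem 10 can be removed. The second is whether $\mathrm{WR}_2(G)$, or a relaxation of comparable strength, has a combinatorial separation algorithm fast enough for use in a solver. We have not tested it computationally.

## References

- [ABSS97] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* 54, 1997.
- [AR22] P. Austrin, K. Risse. Perfect matching in random graphs is as hard as Tseitin. *SODA*, 2022.
- [BM18] D. Bienstock, G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.* 28, 2018.
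- [CDD23] F. Capelli, A. Del Pia, S. Di Gregorio. A knowledge compilation take on binary polynomial optimization. Preprint, 2023.
- [CF96] A. Caprara, M. Fischetti. $\{0,1/2\}$-Chvátal–Gomory cuts. *Math. Program.* 74, 1996.
- [DD21] A. Del Pia, S. Di Gregorio. Chvátal rank in binary polynomial optimization. *INFORMS J. Optim.* 3, 2021.
- [DeD26] G. Dettori, S. Di Gregorio. Spanning-tree inequalities for the multilinear polytope. arXiv:2612.45063.
- [DK17] A. Del Pia, A. Khajavirad. A polyhedral study of binary polynomial programs. *Math. Oper. Res.* 42, 2017.
- [DK18] A. Del Pia, A. Khajavirad. The multilinear polytope for acyclic hypergraphs. *SIAM J. Optim.* 28, 2018.
- [DK21] A. Del Pia, A. Khajavirad. The running intersection relaxation of the multilinear polytope. *Math. Oper. Res.* 46, 2021.
- [DK24] A. Del Pia, A. Khajavirad. Beyond hypergraph acyclicity: limits of tractability for pseudo-Boolean optimization. arXiv:2410.23045.
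- [DK25] A. Del Pia, A. Khajavirad. The complete edge relaxation for binary polynomial optimization. arXiv:2507.12831.
- [DKS20] A. Del Pia, A. Khajavirad, N. V. Sahinidis. On the impact of running intersection inequalities for globally solving polynomial optimization problems. *Math. Program. Comput.* 12, 2020.
- [DW24] A. Del Pia, M. Walter. Simple odd β-cycle inequalities for binary polynomial optimization. *Math. Program.* 206, 2024. arXiv:2111.04858.
- [Edm65] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards* 69B, 1965.
- [Fis66] M. E. Fisher. On the dimer solution of planar Ising models. *J. Math. Phys.* 7, 1966.
- [FMPTW15] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, 2015.
- [GJW18] M. Göös, R. Jain, T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.* 47, 2018. Numbering as in arXiv:1604.07062.
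- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
- [GPT13] J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.
- [Gri01] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259, 2001.
- [Gro07] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54, 2007.
- [KW24] A. Khajavirad, Y. Wang. Inference in higher-order undirected graphical models and binary polynomial optimization. arXiv:2405.09727.
- [LRS15] J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015. Numbering as in arXiv:1411.6317.
- [Mic21] C. Michini. Tight cycle relaxations for the cut polytope. *SIAM J. Discrete Math.* 35, 2021.
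- [OAI26] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, October 2026.
- [PT94] S. Poljak, Zs. Tuza. The expected relative error of the polyhedral approximation of the max-cut problem. *Oper. Res. Lett.* 16, 1994.
- [RS86] N. Robertson, P. D. Seymour. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B* 41, 1986.
- [SA90] H. D. Sherali, W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 1990.
- [Sch08] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*, 2008.
- [ST93] P. D. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B* 58, 1993.
- [WJ04] M. J. Wainwright, M. I. Jordan. Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations. Technical Report 671, UC Berkeley, 2004.
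- [Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.
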